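# Near Cancellations Determine the Size of Reusable Abstractions for Reversible Shift Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstracting a library of modules once and composing the abstractions afterwards is sound, but each connection may add non-determinism. This paper asks how many cells a shared quantizer needs so that every series composition of at most $k$ abstract modules has error at most $\varepsilon$. For every library consisting of $r$ shifts of the $d$-dimensional torus and their inverses, and every $\varepsilon\le 1/4$, we determine this number up to factors depending only on $d$ and $r$. It is set by the short compositions that nearly cancel. For almost every such library and fixed $\varepsilon$ it is $k^{dr/(d+r)+o(1)}$, whereas the uniform grid bound is $O(k^d)$. At small fixed $\varepsilon$, we also find the exponent of $k$ for almost every library of two or more rotations and their inverses drawn from a given compact connected matrix group.

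## I. Introduction

A modular approach to symbolic controller synthesis aims to pay for abstraction only once. Kim and Arcak [1] showed that finite abstractions of individual modules can be connected without algebraic loops, and that the result abstracts the connected concrete system. A library of abstract modules can therefore be reused in many designs.

Reuse costs precision. As observed in [1], a gain of $3$ followed by a gain of $1/3$ is the identity, yet composing the two abstractions introduces spurious outputs. We study this loss for the following pipeline:

1. **Abstract the Library:** Choose one quantizer for the wire type and abstract every module with it.
2. **Reuse the Library:** Connect up to $k$ abstract modules in series, in an order that was unknown in the first step.

*How many cells must the quantizer have to keep the error below $\varepsilon$?*

We consider modules that preserve distances on a compact domain. Any composition of them can be abstracted monolithically with a number of cells independent of $k$, so all growth in $k$ is caused by composing abstractions. As in the example from [1], each module comes with its inverse.

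### A. Contributions

The main contribution is a formula for the optimal number of cells for shift libraries, valid up to constant factors. It needs no assumption on the shifts, and its lower bound allows cells of any shape. Its consequences include:

- **Savings:** For almost every library of $r$ shifts, the exponent of $k$ is $dr/(d+r)$. One generic shift and its inverse need sublinearly many cells in $k$, in every dimension.
- **Sensitivity:** If a shift is uncertain in every direction, however slightly, the uniform grid is optimal up to a constant factor.

A second theorem gives the exponent for almost every rotation library, including libraries that do not commute.

Section II fixes notation. Section III relates precise abstractions to decoders that almost commute with the modules, and Section IV constructs such decoders. Section V states the main results. Section VI compares them with earlier work, and Section VII gives an explicit quantizer. Proofs are in the appendix.

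### B. Illustration of the Loss under Composition

Represent a positive signal by its octave, kept exactly, and by its base-2 logarithm $x$ modulo $1$. The gains $3$ and $1/3$ act on $x$ as the shifts $x\pm\alpha$, where $\alpha=\log_2(3/2)$.

Divide the circle into equal half-open arcs. Because $\alpha$ is irrational, a shifted arc meets two cells, and shifting those two back meets three. Each round trip adds one cell of error on each side, so a uniform grid needs on the order of $k/\varepsilon$ cells.

Cell boundaries placed along an orbit of the shift avoid most of these overlaps. The limit on the savings comes from near cancellations such as $3^{12}\approx2^{19}$.

## II. Modules and Notation

A *library* consists of the modules $(x,y,\ y==g(x))$ for $g\in\{g_1^{\pm1},\dots,g_r^{\pm1}\}$, where $r\ge1$. All wires have the same domain $X$. We use two kinds of library.

- In a **shift library**, $X=\mathbb T^d:=\mathbb R^d/\mathbb Z^d$ and $g_i(x)=x+\alpha_i$. The vectors $\alpha_i\in\mathbb R^d$ are the columns of a matrix $A$. We set $n:=d$.
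- In a **rotation library**, $g_i\in SO(n)$ and $X\subset\mathbb R^n$ is a nonempty compact set invariant under every $g_i$.

The linear part $g'$ of a module is the identity for a shift and $g$ itself for a rotation. On the torus, $[x]\in\mathbb R^d$ is a shortest representative of $x$, which is unique when its length is below $1/2$. In $\mathbb R^n$ we set $[x]:=x$. In both cases $\operatorname{dist}(x,y):=|[x-y]|$, with $|\cdot|$ the Euclidean norm.

Throughout, $k\ge1$ is an integer, $0<\varepsilon\le1/4$, and
$$\lambda:=\varepsilon/k$$
is the error budget per module. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive factors independent of $k$ and $\varepsilon$.

## III. Libraries and Their Abstractions

### A. Reusable Abstractions

A strict quantization relation with finitely many labels $p$ is a cover of $X$ by cells $C_p$, which we take to be nonempty. Cells may overlap and need not be connected or measurable.

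The concrete modules never block, and we require the same of their abstractions. The module abstraction condition of [1] then reads
$$(x\in C_p)\wedge(g(x)\in C_q)\ \Rightarrow\ \hat g(p,q).\tag{1}$$
Series composition followed by hiding the latent variable reduces to composition of relations. For a series composition $f$ of library modules, $\hat f$ denotes the corresponding composition of abstract modules and $|f|$ denotes the number of modules. At depth $|f|=0$, both $f$ and $\hat f$ are identities.

**Definition 1 (Precision).** An abstraction of a library is *$(k,\varepsilon)$-precise* if, for every $f$ with $0\le|f|\le k$,
$$(x\in C_p)\wedge\hat f(p,q)\wedge(y\in C_q)\ \Rightarrow\ \operatorname{dist}(y,f(x))\le\varepsilon .$$
The least number of cells in such an abstraction is $N(k,\varepsilon)$.

If the choice of module is viewed as a control input, (1) is a feedback refinement relation [4]. Definition 1 then bounds the error of every abstract trajectory over a horizon $k$.

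### B. Decoders

**Definition 2 (Decoder).** A *decoder* with offset $\rho$ and drift $\sigma$ is a map $h(x)=x+v(x)$ with finitely many values, where $v:X\to\mathbb R^n$ satisfies
$$|v(x)|\le\rho,\qquad|v(g(x))-g'v(x)|\le\sigma$$
for all $x\in X$ and all modules $g$.

The drift condition for $g$ implies the one for $g^{-1}$. Rounding to a uniform grid with mesh a small multiple of $\lambda$ is a decoder, and it gives the baseline $N(k,\varepsilon)\lesssim(k/\varepsilon)^n$ through the next lemma.

**Lemma 1.** *A decoder with $N$ values and $2\rho+k\sigma\le\varepsilon$ yields a $(k,\varepsilon)$-precise abstraction with $N$ cells.*

Conversely, a precise abstraction may concentrate its error in a few transitions. A suitable choice of cell representatives spreads that error evenly.

**Lemma 2.** *A $(k,\varepsilon)$-precise abstraction with $N$ cells yields a decoder with at most $N$ values, offset $n\varepsilon$ and drift $n\lambda$.*

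## IV. Constructing Reusable Abstractions

This section concerns shift libraries.

### A. Near Cancellations

A vector $a\in\mathbb Z^r$ describes a composition of $\|a\|_1$ modules. Its *residual* is the net shift $[Aa]$, and its *cost* is
$$\operatorname{cost}(a):=\max\{\lambda\|a\|_1,\ |[Aa]|\}.$$
A composition has low cost when it is short and nearly cancels.

**Definition 3 (Cancellation Scales).** For $0\le\mu<\varepsilon$, let $Y(\mu)\subseteq\mathbb R^d$ be the span of the residuals of all $a$ with $\operatorname{cost}(a)\le\mu$. For $i=1,\dots,d$, the scale $\mu_i=\mu_i(k,\varepsilon)$ is the least $\mu<\varepsilon$ with $\dim Y(\mu)\ge i$. If there is none, $\mu_i:=\varepsilon$.

Only the finitely many $a$ with $\|a\|_1<k$ enter this definition, and
$$\lambda\le\mu_1\le\dots\le\mu_d\le\varepsilon.$$
Exact cancellations have residual zero and contribute nothing.

The compositions are recorded by the lattice
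$$L:=\{(\lambda a,y):a\in\mathbb Z^r,\ y+Aa\in\mathbb Z^d\}\subset\mathbb R^r\times\mathbb R^d,$$
which has covolume $\lambda^r$. Under the norm $\max\{\|t\|_1,|y|\}$ on pairs $(t,y)$, its vectors of norm below $\varepsilon$ are exactly the vectors $(\lambda a,-[Aa])$ with $\operatorname{cost}(a)<\varepsilon$. The norm of such a vector is its cost.

### B. Quantizing One Coordinate at a Time

Choose orthonormal coordinates $y_1,\dots,y_d$ in which each of the nested spaces $Y(\mu)$ is spanned by an initial segment of the axes. Put
$$\delta_i:=\frac{\mu_i}{4(r+d)}.$$

At stage $i$, split a point $z=(t,y)$ into $u=(t,y_1,\dots,y_{i-1})$ and its *tail* $w=(y_i,\dots,y_d)$. Use the norm
$$\|z\|_{(i)}:=\max\Big\{\frac{\|u\|_\infty}{\delta_i},\frac{|y_i|}{\delta_i},\dots,\frac{|y_d|}{\delta_d}\Big\}.$$

**Algorithm 1 (Decoder Construction).** Perform steps 1–3 for each $i=1,\dots,d$, then perform step 4.

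1. Choose a maximal family of cosets of $L$ whose mutual distances in $\|\cdot\|_{(i)}$ exceed $1$. The family is finite because $\mathbb R^{r+d}/L$ is compact. Call the points of these cosets *markers*.
2. For each marker tail $\omega=(\omega_i,\dots,\omega_d)$, let $U_\omega$ be the set of $u$ for which $(u,\omega)$ is a marker. Set
$$\theta_\omega(u):=\max\{0,\ 2-\operatorname{dist}_\infty(u,U_\omega)/\delta_i\}.$$
3. With both sums over the marker tails satisfying $\|(0,w-\omega)\|_{(i)}\le1$, set
$$\psi_i(u,w):=\frac{\sum_\omega\theta_\omega(u)\,\omega_i}{\sum_\omega\theta_\omega(u)}.\tag{2}$$
4. Define $\eta(t,y)\in\mathbb R^d$ recursively by
$$\eta_i:=\psi_i(t,\eta_1,\dots,\eta_{i-1},y_i,\dots,y_d),$$
and return $h(y):=\eta(0,y)\bmod\mathbb Z^d$.

Each $\psi_i$ varies gradually with $u$, which limits the drift. It is piecewise constant in $w$, which limits the number of values.

**Proposition 1.** *Let $K:=7^{r+d}$. Algorithm 1 returns a decoder with offset $\varepsilon/4$, drift $\sqrt d\,(2K)^d\lambda$, and at most $2^{Kd}/(\delta_1\cdots\delta_d)$ values.*

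## V. The Cost of Module Composition

### A. Main Result: Cancellation Scales Determine the Number of Cells

**Theorem 1.** *There is a constant $C=C(d,r)$ such that, for every library of $r$ shifts of $\mathbb T^d$ and their inverses, every $k\ge1$ and every $0<\varepsilon\le1/4$,*
$$\frac{1}{C\,\mu_1\cdots\mu_d}\ \le\ N(k,\varepsilon)\ \le\ \frac{C}{\mu_1\cdots\mu_d}.$$

Recall that $A$ is *badly approximable* if $|[Aa]|\ge c\|a\|_1^{-r/d}$ for some $c>0$ and all nonzero $a\in\mathbb Z^r$. The golden ratio is an example with $d=r=1$.

**Corollary 1.** *The following hold in the setting of Theorem 1.*

1. *If $A$ is badly approximable, then $N(k,\varepsilon)\asymp\varepsilon^{-d}+(k/\varepsilon)^{dr/(d+r)}$, with constants depending on $A$.*
2. *For almost every $A$ and every fixed $\varepsilon$, $N(k,\varepsilon)=k^{dr/(d+r)+o(1)}$ as $k\to\infty$.*
3. *Every library satisfies $N(k,\varepsilon)\lesssim k^{\min(d,r)}\varepsilon^{-d}$.*
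4. *If the library contains the shifts $\alpha,\alpha+\delta e_1,\dots,\alpha+\delta e_d$, where the $e_i$ are the standard basis vectors and $0<\delta\le\varepsilon/k$, then $N(k,\varepsilon)\asymp(k/\varepsilon)^d$.*

*The constants in parts 3 and 4 depend only on $d$ and $r$.*

By part 1, a badly approximable library can be composed to depth $\varepsilon^{-d/r}$ with only a constant factor more cells than a monolithic abstraction needs. Part 4 shows that the savings rely on exact knowledge of the modules.

### B. Libraries That Need Not Commute

Let $G\subseteq SO(n)$ be a compact connected group with commutator subgroup $S$. For $x\in\mathbb R^n$, set
$$s(x):=\dim Sx,\qquad d(x):=\dim Gx-\dim Sx.$$

**Theorem 2.** *Let $X\subset\mathbb R^n$ be nonempty, compact and $G$-invariant. Let $r\ge2$, or $r\ge1$ if $G$ is abelian. There is $\varepsilon_0>0$ such that, for Haar-almost every $(g_1,\dots,g_r)\in G^r$ and every fixed $\varepsilon\le\varepsilon_0$, the library of these rotations and their inverses satisfies*
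$$N(k,\varepsilon)=k^{\gamma+o(1)},\qquad\gamma:=\max_{x\in X}\left(s(x)+\frac{d(x)\,r}{d(x)+r}\right).$$

The table lists some values when $X$ is the closed unit ball.

| Group $G$ | Uniform grid bound on the exponent | Optimal exponent $\gamma$ |
|---|---|---|
| $SO(2)$ on $\mathbb R^2$ | $2$ | $r/(r+1)$ |
| $SO(2)^d$ on $\mathbb R^{2d}$ | $2d$ | $dr/(d+r)$ |
| $SO(2)\times SO(3)$ on $\mathbb R^5$ | $5$ | $2+r/(r+1)$ |

The upper bounds remain valid if the inverse modules are removed. Our lower bounds use them, through Lemma 2. The constant in Theorem 1 is large and has not been optimized.

## VI. Related Work

The composition operator of [1] comes from relational interfaces [3] and was developed into a synthesis pipeline in [2]. These papers establish soundness. They do not determine the resolution needed for a given depth of composition.

The closest lower bounds we know are the rate-distortion bounds of Delimpaltadakis and Gleizer [5] for autonomous systems. Those bounds apply to arbitrary finite covers of the trajectory set. For distance-preserving dynamics, such covers achieve a fixed accuracy with a size independent of the horizon, so they cannot detect the growth in Theorems 1 and 2.

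Among constructions, the symbolic models of [6] are precise for all time under incremental stability, which the modules here lack. The method of [7] optimizes the aspect ratio of a uniform grid, whereas we optimize over all finite covers.

Several ingredients are borrowed. Lemma 2 combines a potential in the style of available storage [8] with the formula for the Steiner point [9]. The lattice $L$ is the one in the Dani correspondence [10]. Markers and tapered weights are standard in Rokhlin tower constructions [11], and the branched complexes of [12] suggested the geometry behind Theorem 1. The partition in the next section is the classical one associated with the three distance theorem [13].

## VII. Example

We return to the gains $3$ and $1/3$, with $\alpha=\log_2(3/2)$. For one irrational shift there is an explicit decoder with small constants.

Choose fractions $p/q<\alpha<p'/q'$ with $p'q-pq'=1$. Put $\ell:=q\alpha-p$ and $\ell':=p'-q'\alpha$, and consider the arcs
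$$[-\ell',0)+j\alpha\quad(0\le j<q),\qquad[0,\ell)+j\alpha\quad(0\le j<q').$$
The shift sends the last arc of either family into $[-\ell',\ell)$. Their union is thus forward invariant and contains an arc, so it is the whole circle. Their lengths sum to $q\ell'+q'\ell=1$, so they form a partition.

Let $h$ equal $jp/q$ on the $j$-th arc of the first family and $jp'/q'$ on the $j$-th arc of the second. Its $q+q'-1$ values form two superimposed uniform grids. The difference $x-h(x)$ has a representative in $[-\ell',\ell)$, which changes by $\alpha-p/q$ or $\alpha-p'/q'$ under the shift. Hence $h$ has offset $\max\{\ell,\ell'\}$ and drift $1/(qq')$.

Take $389/665<\alpha<179/306$, for which $\max\{\ell,\ell'\}<0.001475$. By Lemma 1, the error at depth $k=1000$ is at most
$$2(0.001475)+\frac{1000}{665\cdot306}<0.008$$
octaves, a relative error below $0.56\%$. This quantizer has **970** cells.

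With $N$ equal arcs, $500$ round trips reach a cell $500$ places away. The same precision then requires $501/N\le0.008$, or at least **62,625** cells.

For these parameters, the cheapest near cancellation is $3^{306}\approx2^{485}$, and $1/\mu_1\approx408$.

## Appendix: Proofs

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Use the fibers of $h$ as cells, labeled by the values of $h$, and include only the transitions required by (1). A transition $\hat g(b,b')$ has a witness $x$ with $h(x)=b$ and $h(g(x))=b'$. Thus $\operatorname{dist}(b',g(b))\le\sigma$.

The modules are isometries, so $\hat f(b,b')$ implies $\operatorname{dist}(b',f(b))\le|f|\sigma$. Passing from the two labels to points of their cells adds at most $2\rho$. ∎

*Proof of Lemma 2.* For $x\in C_p$ and a unit vector $\xi\in\mathbb R^n$, define
$$\varphi_{x,p}(\xi):=\sup\big\{\langle\xi,[f^{-1}(y)-x]\rangle-\lambda|f|\ :\ |f|\le k,\ \hat f(p,q),\ y\in C_q\big\}.$$
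Precision bounds every vector $[f^{-1}(y)-x]$ here by $\varepsilon$, and the empty composition with $y=x$ contributes $0$. Hence $\varphi_{x,p}$ is continuous and takes values in $[0,\varepsilon]$. Compositions of depth $k$ contribute at most $\varepsilon-\lambda k=0$, so omitting them does not change the supremum.

Suppose $x\in C_p$ and $g(x)\in C_{p'}$. By (1), an abstract path from $p'$ of depth below $k$ can be prefixed by the transition $\hat g(p,p')$. Since
$$[(f\circ g)^{-1}(y)-x]=(g')^{-1}[f^{-1}(y)-g(x)],$$
we obtain $\varphi_{x,p}(\xi)\ge\varphi_{g(x),p'}(g'\xi)-\lambda$. The same argument for $g^{-1}$ gives the opposite estimate, so
$$|\varphi_{g(x),p'}(g'\xi)-\varphi_{x,p}(\xi)|\le\lambda.\tag{3}$$

If $x,\bar x\in C_p$, then $[f^{-1}(y)-x]=[f^{-1}(y)-\bar x]+[\bar x-x]$. On the torus this holds because the two sides differ by an integer vector of length at most $3\varepsilon<1$. Therefore
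$$\varphi_{x,p}(\xi)=\varphi_{\bar x,p}(\xi)+\langle\xi,[\bar x-x]\rangle.\tag{4}$$

Choose a cell $p(x)$ containing each $x$, and set
$$v(x):=n\int\varphi_{x,p(x)}(\xi)\,\xi\,d\xi,$$
using the uniform probability measure on the unit sphere. The offset is $n\varepsilon$, and (3) gives drift $n\lambda$. Finally, $n\int\langle\xi,e\rangle\xi\,d\xi=e$ for every vector $e$. By (4), $x+v(x)$ therefore depends only on $p(x)$. ∎

### B. Proof of Proposition 1

Fix a stage $i$. We first show that a vector $(\lambda a,y)\in L$ with $\|(\lambda a,y)\|_{(i)}\le1$ has tail zero. Otherwise, let $j\ge i$ be the largest index with $y_j\ne0$. All coordinates of the vector are at most $\delta_j$ in absolute value, so $y=-[Aa]$ and $\operatorname{cost}(a)<\mu_j$. The space $Y(\operatorname{cost}(a))$ contains $y$ and has dimension below $j$. Our choice of coordinates forces $y_j=0$, a contradiction.

Two markers with different tails are consequently more than $1$ apart, whether or not they belong to the same coset. By comparing volumes, the markers in a ball of radius $3$ have at most $K=7^{r+d}$ distinct tails. By maximality, every point is within distance $1$ of a marker. The sums in (2) thus have at most $K$ nonzero terms, and the denominator is at least $1$.

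The function $\psi_i$ has four properties.

**(a) Offset.** It averages numbers within $\delta_i$ of $y_i$, so $|\psi_i-y_i|\le\delta_i$.

**(b) Periodicity.** The marker set is $L$-invariant, so $\psi_i-y_i$ is $L$-periodic.

**(c) Variation in $u$.** Let $\|u-\bar u\|_\infty\le\delta_i$. Every tail contributing at $(u,w)$ or $(\bar u,w)$ belongs to a marker within distance $3$ of $(u,w)$. Moreover,
$$\psi_i(\bar u,w)-\psi_i(u,w)=\frac{\sum_\omega\big(\theta_\omega(\bar u)-\theta_\omega(u)\big)\big(\omega_i-\psi_i(u,w)\big)}{\sum_\omega\theta_\omega(\bar u)}.$$
There are at most $K$ nonzero terms in the numerator, and their two factors are bounded by $\|u-\bar u\|_\infty/\delta_i$ and $2\delta_i$. Subdividing segments shows that $\psi_i(\cdot,w)$ is globally $2K$-Lipschitz in the maximum norm.

**(d) Variation in $w$.** Fix $u$, and let $w$ range over a box with center $w^0$ and half-widths $\delta_i,\dots,\delta_d$. All contributing tails belong to markers within distance $2$ of $(u,w^0)$. The value of (2) depends only on which of these tails enter the sum, so there are at most $2^K$ values.

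By (a) and (b), $\eta(t,y)-y$ is $L$-periodic and has length at most $\sqrt d\,\delta_d\le\varepsilon/4$. Since $\{0\}\times\mathbb Z^d\subset L$, the function $v(y):=\eta(0,y)-y$ is defined on the torus.

By (c) and induction on the coordinate, $\eta(\cdot,y)$ is $(2K)^d$-Lipschitz in the maximum norm. For a standard basis vector $e_j\in\mathbb R^r$ we have $(\lambda e_j,-\alpha_j)\in L$, so
$$v(y+\alpha_j)-v(y)=\eta(\lambda e_j,y)-\eta(0,y).$$
This gives the stated drift.

By (d) and induction, $\eta(0,\cdot)$ takes at most $2^{Kd}$ values on a box with half-widths $\delta_1,\dots,\delta_d$. To cover the torus by such boxes, take a maximal disjoint family of boxes of half that size. Each embeds in the torus and has volume $\delta_1\cdots\delta_d$, and their doubles cover. At most $1/(\delta_1\cdots\delta_d)$ boxes are needed. ∎

### C. Proof of Theorem 1

*Upper bound.* Let $M:=\lceil2\sqrt d\,(2K)^d\rceil$, and apply Proposition 1 at depth $Mk$. The decoder has offset $\varepsilon/4$ and drift $\varepsilon/(2k)$, so Lemma 1 applies at depth $k$. Replacing $k$ by $Mk$ divides each cost by at most $M$. Hence $\mu_i(Mk,\varepsilon)\ge\mu_i(k,\varepsilon)/M$, which gives the required number of cells.

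*Lower bound.* Let $N=N(k,\varepsilon)$, and take the decoder $h(x)=x+v(x)$ from Lemma 2. The set
$$\tilde B:=\{(\lambda a,y):a\in\mathbb Z^r,\ (y+Aa)\bmod\mathbb Z^d\in h(\mathbb T^d)\}$$
is a union of at most $N$ cosets of $L$. We will cover $\mathbb R^{r+d}$ by the translates under $\tilde B$ of a set of small volume.

For each $y\in\mathbb R^d$ and $a\in\mathbb Z^r$, the point
$$\Phi_y(\lambda a):=(\lambda a,\ y+v(y+Aa))$$
belongs to $\tilde B$. Extend $\Phi_y$ to $\mathbb R^r$ by multilinear interpolation on the cubes of $\lambda\mathbb Z^r$. The extension is continuous. With $c:=r(d+1)$, the offset and drift bounds give
$$|\Phi_y(t)-(t,y)|\le d\varepsilon,\qquad\operatorname{dist}(\Phi_y(t),\tilde B)\le c\lambda.\tag{5}$$

Let $j$ be the number of scales below $\varepsilon$. Definition 3 provides $\ell_1,\dots,\ell_j\in L$ with $|\ell_i|\le2\mu_i$ whose $\mathbb R^d$-components are linearly independent. Let $Y$ be the span of those components, and let $F$ be the span of the $\ell_i$. The orthogonal complement $E$ of $F$ in $\mathbb R^r\times Y$ has dimension $r$, and
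$$\mathbb R^{r+d}=F\oplus E\oplus(\{0\}\times Y^\perp)$$
is an orthogonal decomposition.

Independence of the components implies $F\cap(\mathbb R^r\times\{0\})=\{0\}$. The orthogonal projection $\pi_E$ therefore maps $\mathbb R^r\times\{0\}$ isomorphically onto $E$. By (5), $\pi_E\circ\Phi_y$ differs from this isomorphism by a bounded continuous map. Brouwer's fixed point theorem shows that $\pi_E\circ\Phi_y$ is onto.

Now take any $z\in\mathbb R^{r+d}$, and let $y$ be its $Y^\perp$-component. Choose $t$ with $\pi_E\Phi_y(t)=\pi_Ez$, and choose $b\in\tilde B$ within $c\lambda$ of $\Phi_y(t)$. The $E$-component of $z-b$ has length at most $c\lambda$. Its $Y^\perp$-component has length at most $(d+c)\varepsilon$.

Adding an integer combination of the $\ell_i$ to $b$ leaves these two components unchanged and keeps $b$ in $\tilde B$. We can thus arrange that the $F$-component of $z-b$ lies in the parallelepiped spanned by the $\ell_i$.

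It follows that $\tilde B+\Omega=\mathbb R^{r+d}$, where $\Omega$ is the product of this parallelepiped and the two balls. Passing to the quotient by $L$ gives
$$\lambda^r\le N\operatorname{vol}\Omega\le N\,(2c\lambda)^r\,\big(2(d+c)\varepsilon\big)^{d-j}\prod_{i\le j}2\mu_i.$$
Since $\mu_i=\varepsilon$ for $i>j$, this is the lower bound. ∎

### D. Proof of Corollary 1

Let $\nu_1\le\dots\le\nu_{r+d}$ be the successive minima of $L$ for the norm $\max\{\|t\|_1,|y|\}$. Minkowski's second theorem states that their product is comparable to the covolume $\lambda^r$, with constants depending only on $d$ and $r$.

Vectors with independent $\mathbb R^d$-components are independent, and the components of $r+d$ independent vectors span $\mathbb R^d$. Hence
$$\min\{\varepsilon,\nu_i\}\le\mu_i\le\min\{\varepsilon,\nu_{r+d}\}.\tag{6}$$

Suppose that, for some $\theta>0$ and $c_\theta>0$,
$$|[Aa]|\ge c_\theta\|a\|_1^{-\theta}\quad\text{for all nonzero }a\in\mathbb Z^r.\tag{7}$$
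A nonzero lattice vector of norm $\nu<1$ has $a\ne0$, so $\nu\ge c_\theta(\nu/\lambda)^{-\theta}$. Together with Minkowski's theorem, this gives
$$\nu_1\gtrsim\lambda^{\theta/(1+\theta)},\qquad\nu_{r+d}\lesssim\lambda^r/\nu_1^{r+d-1}.$$

For part 1, take $\theta=r/d$. All minima are then comparable to $\lambda^{r/(r+d)}$, and (6) and Theorem 1 apply.

For part 2, $Aa$ is uniform on the torus when the shifts are independent and uniform and $a\ne0$. The sum $\sum_{a\ne0}\|a\|_1^{-\theta d}$ converges for $\theta>r/d$. By the Borel–Cantelli lemma, almost every $A$ satisfies (7) for every such $\theta$. All minima are then $\lambda^{r/(r+d)+o(1)}$.

For part 3, note that $\nu_1\ge\lambda$. The lattice vectors $(0,e_i)$ and $(\lambda e_i,-[\alpha_i])$ show that $\nu_{r+d}\lesssim1$. Hence $\nu_1\cdots\nu_j\gtrsim\lambda^{\min(j,r)}$ for every $j$. If exactly $j$ of $\nu_1,\dots,\nu_d$ are below $\varepsilon$, then (6) gives
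$$\mu_1\cdots\mu_d\gtrsim\varepsilon^{d-j}\lambda^{\min(j,r)}\ge\varepsilon^dk^{-\min(d,r)}.$$

For part 4, compositions of depth two have the independent residuals $\delta e_i$. Thus $\lambda\le\mu_i\le2\lambda$ for every $i$. ∎

### E. Proof of Theorem 2

The group $S$ is compact, connected and semisimple, and the Lie algebra of $G$ is the direct sum of its center and the Lie algebra of $S$. We use three further known facts.

- Almost every $r$-tuple generates a dense subgroup $\Gamma$ of $G$. This is due to Auerbach [16] for $r\ge2$, and it follows from Kronecker's theorem for tori.
- If a finite symmetric set generates a dense subgroup of a compact connected semisimple Lie group, then its words of length at most $C\log^C(1/\delta)$ are $\delta$-dense, for some $C$ and all $0<\delta<1/2$. This is the existence form of the Solovay–Kitaev theorem; see [14] and [15, Sec. 2.2].
- A complex matrix group whose elements all have finite order has an abelian subgroup of finite index. This is the Jordan–Schur theorem.

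In this proof, constants may depend on the library, the orbit under consideration and $\varepsilon$, but not on $k$.

*Reduction to a torus.* Fix an orbit $O=Gx_0$, and write $s=s(x_0)$ and $d=d(x_0)$. If $H$ is the stabilizer of $x_0$, then $G/SH$ is a $d$-dimensional torus. Let $\chi:G\to\mathbb T^d$ be the quotient map, and define $\tau(gx_0):=\chi(g)$.

The map $\tau:O\to\mathbb T^d$ is smooth and hence Lipschitz. Its fibers are the $S$-orbits in $O$, which are congruent compact manifolds of dimension $s$. It satisfies
$$\tau(g_ix)=\tau(x)+\alpha_i,\qquad\alpha_i:=\chi(g_i).$$

There are only countably many continuous homomorphisms from $G$ onto the tori $\mathbb T^d$, and each sends Haar measure to Haar measure. For almost every library, therefore, (7) holds for every orbit with $d>0$ and every $\theta>r/d$. Fix such a library for which $\Gamma$ is dense.

*Upper bound.* The differential of $\chi$ maps the center of the Lie algebra onto $\mathbb R^d$. Exponentiating a linear right inverse gives a Lipschitz homomorphism $R$ from $\mathbb R^d$ to the center of $G$, with $\chi(R(v))=v\bmod\mathbb Z^d$.

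Fix a small $\varepsilon'>0$. The proof of Corollary 1 and Lemma 2 give a decoder $y\mapsto y+v(y)$ on the torus with offset $d\varepsilon'$, drift $d\varepsilon'/k$ and $k^{dr/(d+r)+o(1)}$ values at most. If $d=0$, take $v=0$. Define
$$h_0(x):=R(v(\tau(x)))\,x.$$
Because $R(v)$ commutes with every module,
$$|h_0(x)-x|=O(\varepsilon'),\qquad|h_0(g_ix)-g_ih_0(x)|=O(\varepsilon'/k).$$

The image of $h_0$ lies in the fibers of $\tau$ over the values of the torus decoder. Round $h_0$ to an $(\varepsilon'/k)$-net with $O((k/\varepsilon')^s)$ points in each of these fibers. For sufficiently small fixed $\varepsilon'$, the result is a decoder on $O$ with offset $\varepsilon/8$, drift $\varepsilon/(2k)$ and at most $k^{\gamma+o(1)}$ values.

Each orbit in $X$ has an invariant open tube of radius at most $\varepsilon/8$ on which the nearest point in the orbit is unique. Projection to that point commutes with $G$. Cover $X$ by finitely many such tubes, and take successive differences to obtain disjoint invariant pieces.

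On each piece, project to its orbit and apply the decoder for that orbit. This gives a decoder on $X$ with offset $\varepsilon/4$ and drift $\varepsilon/(2k)$. Lemma 1 yields $N(k,\varepsilon)\le k^{\gamma+o(1)}$.

*Generators for $S$.* The subgroup $\Gamma\cap S$ contains $[\Gamma,\Gamma]$ and is dense in $S$. We claim that it contains a finitely generated dense subgroup.

Choose a finitely generated subgroup of $\Gamma\cap S$ whose closure has maximal dimension, and let $S_0$ be the identity component of that closure. Adjoining any element of $\Gamma\cap S$ leaves this component unchanged. Every such element therefore normalizes $S_0$ and has a positive power in it.

Thus $S_0$ is normal in $S$, and $S/S_0$ has a dense subgroup consisting of elements of finite order. By the Jordan–Schur theorem and connectedness, $S/S_0$ is abelian. It is also semisimple, so it is trivial. This proves the claim.

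*Lower bound.* Choose $x_0$ attaining $\gamma$, and let $O=Gx_0$. Choose $\varepsilon_0\le1/4$ so that nearest point projection onto $O$ is well defined and Lipschitz within distance $n\varepsilon_0$ of $O$.

Restrict the decoder from Lemma 2 to $O$ and follow it by this projection. We obtain $h:O\to O$ whose image $B$ has at most $N(k,\varepsilon)$ points. Summing the drift along a composition $f$ of any depth gives
$$|h(f(x))-f(h(x))|\le C\lambda|f|.\tag{8}$$

By the claim and the Solovay–Kitaev theorem, every element of $S$ is within $\lambda$ of a composition of depth at most $k^{o(1)}$. By (8), there is $\kappa=k^{-1+o(1)}$ such that, for each $b\in B$, every point of $Sb$ is within $\kappa$ of $B$. Since $Sb$ is congruent to the fixed manifold $Sx_0$,
$$\#\{b'\in B:\operatorname{dist}(b',Sb)\le\kappa\}\ge c\,\kappa^{-s}.\tag{9}$$
This proves the bound when $d=0$.

If $d>0$, fix $0<\beta<d/(d+r)$ and let $m:=\lfloor k^\beta\rfloor$. For $\|a\|_1\le m$, put
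$$b_a:=h(g_1^{a_1}\cdots g_r^{a_r}x_0).$$
By (8), $\tau(b_a)$ is within $O(\lambda m)$ of $\tau(b_0)+Aa$. By (7), the points $Aa$ are separated by at least $k^{-\beta r/d-o(1)}$.

Because $\beta r/d<1-\beta$, this separation eventually exceeds any fixed multiple of $\lambda m+\kappa$. The map $\tau$ is Lipschitz and constant on $S$-orbits, so the orbits $Sb_a$ are more than $2\kappa$ apart for large $k$. The sets counted in (9) are then disjoint, and
$$N(k,\varepsilon)\ge c'\,m^r\kappa^{-s}=k^{s+\beta r-o(1)}.$$
Letting $\beta$ increase to $d/(d+r)$ completes the proof. ∎
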